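\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\G}{\mathsf G}
\newcommand{\V}{\mathsf V}
\newcommand{\Gp}{\mathsf G_{\rm pst}}
\newcommand{\Gn}{\mathsf G_{\rm neg}}
\newcommand{\E}{\mathbb E}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{\bf The Fate of Bounded Beliefs over Arbitrary Signed Networks\\ under Strong and Weak Repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study gossip on a signed graph in which friends attract with gain $\alpha$, enemies repel with gain $\beta$, beliefs are truncated to an interval, and both one-sided and two-sided updates occur. The long-run behavior was known for certain balanced graphs and for graphs whose positive links connect all nodes. We determine it for every connected signed graph when $\alpha\in(0,1)\setminus\{1/2\}$, $\beta$ is sufficiently large, and the initial beliefs are interior and not all equal. Almost surely, each belief either converges to a boundary or oscillates forever between the two, and we give an exact combinatorial description of the possible outcomes. Structural balance does not decide the outcome: some unbalanced networks always polarize, and some weakly balanced networks never converge. Deciding whether convergence is possible is NP-complete, even for weakly balanced networks. For sufficiently small $\beta>0$, with the other assumptions unchanged, every network whose positive graph is disconnected polarizes almost surely, whether or not it is balanced.
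\end{abstract}

\section{Introduction}

\subsection{Motivation}
Structural balance theory describes networks that split into internally friendly and mutually hostile groups \cite{CH,Davis}. A central aim of opinion dynamics over signed networks is to turn such structural information into predictions about beliefs. Most signed graphs are not balanced, however, and a prediction for a general network has to be finer than a choice between consensus and polarization. It should say which individuals settle on an opinion, where they settle, and what happens to the others.

We answer these questions for the bounded attraction--repulsion model of Shi, Proutiere, Johansson, Baras and Johansson \cite{Shi}, in the regime of strong repulsion in which they linked belief clustering to balance. We then show that weak repulsion leads to a different answer.

\subsection{Related Work}
Altafini \cite{Altafini} showed that strong balance characterizes bipartite consensus when a node is attracted to the negative of an enemy's belief. In the model of \cite{Shi}, a node moves away from an enemy's belief instead. For bounded beliefs and large $\beta$, that paper proves clustering at the boundaries for strongly balanced graphs with two connected sides and for complete weakly balanced graphs. It proves oscillation of all beliefs when the positive graph is connected. The survey \cite{SAB} presents results of these three types on complete graphs, and related gossip models are studied in \cite{Lin}. We know of no earlier classification for this model that covers all signed graphs, or all weakly balanced ones.

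Persistent fluctuations also arise in the presence of stubborn agents \cite{ACFO}. Cisneros-Velarde, Chan and Bullo \cite{CCB} study a different, ``boomerang'' rule for negative links, and show that factions caught between two already polarized factions keep fluctuating. In our setting no agent is stubborn initially. The dynamics creates stubborn groups, and the problem is to find which configurations of them can arise.

We use several ideas from \cite{Shi}: steering the beliefs by prescribed sequences of updates, copying a belief along a positive path, and transporting a disagreement to a negative link in order to amplify it. Averaging the logarithm of a distance to the boundary is a familiar device in stochastic persistence \cite{SBA}.

\subsection{Contribution}
The following results hold for connected graphs, for $\alpha\in(0,1)\setminus\{1/2\}$, and for interior initial beliefs that are not all equal, provided one-sided and two-sided updates all have positive probability.
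\begin{itemize}
\item For large $\beta$, every belief almost surely converges to a boundary or oscillates between both. The possible divisions of the network into these three classes are exactly the {\it terminal patterns} of the signed graph (Theorem~\ref{main}).
\item For large $\beta$, convergence of all beliefs is possible exactly when the graph has an {\it admissible coloring}. Deciding this is NP-complete, even for weakly balanced graphs of maximum degree four (Theorem~\ref{np}). Thus, unless $\mathrm P=\mathrm{NP}$, no efficiently testable notion of balance characterizes the possibility of convergence.
\item For small $\beta>0$, the beliefs polarize almost surely whenever the positive graph is disconnected (Theorem~\ref{weak}). Increasing the repulsion can therefore destroy polarization.
\end{itemize}
The main difficulty is that many groups can be close to the boundaries at very different scales, each shielding or destabilizing others. We prove a {\it calm lemma}, which says that infinitely often none of a family of distances can be greatly amplified by a short sequence of updates. We then show that this forces a rigid combinatorial structure.

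The thresholds for $\beta$ depend on the network, on $\alpha$ and on the selection probabilities, and we do not estimate them. Intermediate values of $\beta$ and the case $\alpha=1/2$ are not treated.

\subsection{Paper Organization}
Section~2 describes the model. Section~3 treats strong repulsion and Section~4 weak repulsion. Section~5 concludes, and the proofs are in the Appendix.

\subsection*{Notation and Terminology}
Graphs are finite, simple and undirected. A signed graph $\G$ on $\V=\{1,\dots,n\}$ has spanning subgraphs $\Gp$ and $\Gn$, formed by its positive and negative edges. Neighbors in $\Gp$ are {\it friends} and neighbors in $\Gn$ are {\it enemies}. An enemy of a set is an enemy of one of its nodes, and may itself belong to the set. The graph is {\it weakly balanced} if $\V$ splits into at least two parts so that the negative edges are exactly the edges between different parts. It is {\it strongly balanced} if two parts suffice.

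\section{Bounded Opinion Dynamics over Signed Social Networks}

\subsection{Interactions and Updates}
We use the asymmetric and constrained model of \cite[Section 5]{Shi}, scaled so that the state $x(k)$ lies in $[-1,1]^n$. When node $i$ updates against a neighbor $j$, its belief becomes
\[
\begin{cases}
x_i+\alpha(x_j-x_i),&\text{if $j$ is a friend},\\
\mathcal P\big(x_i-\beta(x_j-x_i)\big),&\text{if $j$ is an enemy},
\end{cases}
\]
where $\beta>0$ and $\mathcal P$ is the projection onto $[-1,1]$. Each edge $\{i,j\}$ carries three {\it moves}. In the one-sided move $i\leftarrow j$ only $i$ updates, in $j\leftarrow i$ only $j$ updates, and in the two-sided move both update simultaneously. The moves at different times are independent and identically distributed, with a law that does not depend on $\beta$. Idle steps are allowed.

\begin{assumption}\label{ass}
$\G$ is connected and has a negative edge, $\alpha\in(0,1)\setminus\{1/2\}$, and every move has probability at least $p>0$.
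\end{assumption}

An initial state is {\it regular} if it lies in $(-1,1)^n$ and is not constant.

\subsection{Camps}
A {\it camp} is a connected component of $\Gp$. A camp may contain negative edges, and under Assumption~\ref{ass} every camp has an enemy. A node is {\it peaceful} if it has no enemy. A camp is {\it sheltered} if it contains a peaceful node, and {\it exposed} otherwise.

Throughout, $s\in\{+1,-1\}$ denotes a boundary. A camp is {\it frozen at $s$} if all its beliefs equal $s$, after which it never moves again. An exposed camp may freeze. From a regular initial state, a sheltered camp can only approach a boundary asymptotically.

\section{Strong Repulsion}

\subsection{Terminal Patterns}
A {\it pattern} is a pair $S=(S_+,S_-)$ of disjoint unions of camps. The remaining nodes and camps are {\it free}. We write $S\subseteq T$ if $S_s\subseteq T_s$ for both $s$. An {\it $s$-cell} of $S$ is a component of the graph induced by $\Gn$ on $\V\setminus S_s$.

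One kind of camp needs separate treatment. A camp is a {\it ring with ends $j,h$} if its positive edges form a path from $j$ to $h$, the nodes $j$ and $h$ are enemies, and its other nodes are peaceful.

\begin{definition}
A pattern $S$ is {\em stable} if the following hold for both $s$.
\begin{itemize}
\item[(S1)] No component of $\Gn$ with at least one edge is contained in $S_s$.
\item[(S2)] Every enemy $j$ of a sheltered camp in $S_s$ satisfies one of the following:
\begin{itemize}
\item[(a)] $j\in S_{-s}$;
\item[(b)] $j$ is free and all its enemies lie in $S_s$;
\item[(c)] $\alpha<1/2$, the camp of $j$ is a free ring with ends $j,h$, all enemies of $j$ other than $h$ lie in $S_s$, and all enemies of $h$ other than $j$ lie in $S_{-s}$.
\end{itemize}
\end{itemize}
A stable pattern is {\em terminal} if, in addition:
\begin{itemize}
\item[(T1)] Every free camp contains an $s$-cell for each of $s=+1$ and $s=-1$.
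\item[(T2)] No larger stable pattern is obtained by adding only sheltered camps.
\end{itemize}
\end{definition}

Condition (S1) says that a whole component of enemies cannot gather at one extreme. A sheltered camp never arrives at its boundary, so any enemy that overtakes it amplifies its remaining distance by about $\beta$. Condition (S2) lists the ways in which an enemy can be kept from overtaking. The cells in (T1) prevent a free camp from freezing.

\subsection{The Classification Theorem}

\begin{theorem}\label{main} {\em (Classification)}
Under Assumption~\ref{ass}, there is $\beta_0$ such that the following hold for every $\beta>\beta_0$.
\begin{itemize}
\item[(i)] From every regular initial state, there is almost surely a random terminal pattern $\Lambda$ such that
\[
\lim_{k\to\infty}x_i(k)=s\quad (i\in\Lambda_s),\qquad
\liminf_{k\to\infty}x_i(k)=-1,\ \ \limsup_{k\to\infty}x_i(k)=1\quad (i\text{ free}).
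\]
The exposed camps in $\Lambda_+\cup\Lambda_-$ freeze in finite time.
\item[(ii)] For every terminal pattern $S$, there is a nonempty open set of regular initial states from which $\mathbb P(\Lambda=S)>0$.
\end{itemize}
\end{theorem}

The list of outcomes does not depend on the selection probabilities, and it depends on $\alpha$ only through clause (c). The no-survivor theorem of \cite{Shi} shows that, for unbounded beliefs, divergence involves every pair of nodes. For bounded beliefs, convergent and oscillating nodes can be neighbors forever.

\subsection{Convergence and Its Complexity}

\begin{definition}
A map $\sigma:\V\to\{-1,1\}$ is an {\em admissible coloring} if it is constant on each camp, takes both values on each component of $\Gn$ that has an edge, and takes opposite values on the endpoints of each negative edge that meets a sheltered camp.
\end{definition}

\begin{theorem}\label{np}
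Let Assumption~\ref{ass} hold and let $\beta>\beta_0$.
\begin{itemize}
\item[(i)] The limits that $x(k)$ has with positive probability, from some regular initial state, are exactly the admissible colorings. If there is none, then $x(k)$ almost surely fails to converge from every regular initial state.
\item[(ii)] Deciding whether an admissible coloring exists is NP-complete, even for weakly balanced graphs with degrees at most four and no peaceful node.
\item[(iii)] For graphs with no peaceful node, one can decide in polynomial time whether $x(k)$ converges almost surely from every regular initial state.
\end{itemize}
\end{theorem}

If every camp is sheltered, an admissible coloring exists exactly when $\G$ is strongly balanced. If no camp is sheltered, it is a proper two-coloring of a hypergraph whose vertices are the camps and whose edges are the components of $\Gn$.

\subsection{Examples}
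In these examples $\beta>\beta_0$ and the initial state is regular. The first two contain Theorems 4--6 of \cite{Shi}.

\begin{example}[One or Two Camps]\rm
If $\Gp$ is connected, only the empty pattern satisfies (S1), so all beliefs oscillate. Suppose next that there are two camps and all negative edges run between them. A free camp satisfying (T1) must then be sheltered, and (T2) fails. Hence the two camps converge to opposite boundaries.
\end{example}

\begin{example}[Complete Graph]\rm
Let $\G$ be complete and $\Gp$ disconnected. All camps are exposed, and a free camp $C$ contains an $s$-cell only if $\V\setminus C\subseteq S_s$. This cannot hold for both $s$. The beliefs therefore polarize in finite time, however many negative edges lie inside the camps.
\end{example}

\begin{example}[Strongly Balanced Path]\rm
The path $1,2,3,4$ with signs $-,+,-$ is strongly balanced. The pattern $(\{1\},\{4\})$ is terminal. From an open set of initial states, nodes $2$ and $3$ therefore oscillate forever with positive probability.
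\end{example}

\begin{example}[Weakly Balanced Hexagon]\label{hex}\rm
The six-cycle with alternating signs is weakly balanced, with three camps. By (S1), no two camps share a boundary. Almost surely one camp freezes at $1$, one freezes at $-1$, and the third oscillates forever.
\end{example}

\section{Weak Repulsion}

If $\Gp$ is connected, a small $\beta$ leads to consensus, as noted in \cite{Shi}. That paper also observes clustering for small $\beta$ in simulations on balanced graphs. The next theorem proves clustering for sufficiently small $\beta$ and shows that balance is not needed.

\begin{theorem}\label{weak}
Let Assumption~\ref{ass} hold and let $\Gp$ be disconnected. There is $\beta_1>0$ such that, for $0<\beta<\beta_1$ and every regular initial state, almost surely each camp converges to $1$ or to $-1$, and both limits occur.
\end{theorem}

Thus the hexagon of Example~\ref{hex} converges with probability one for small $\beta$, and with probability zero for large $\beta$.

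\section{Conclusions}

Under Assumption~\ref{ass}, we have classified the long-run behavior of bounded beliefs for strong repulsion and regular initial states. The outcome is governed by the way in which the positive and negative components overlap, and by the presence of nodes without enemies. For weak repulsion, whether the network polarizes depends only on the connectivity of the positive graph. It remains open to describe the transition between these regimes, to compute the probabilities of the terminal patterns, and to find the long-run distribution of the oscillating beliefs.

\section*{Appendix: Proofs of Statements}

\subsection*{A. Preliminaries}
A {\it word} is a finite sequence of moves, and $wx$ is the state obtained by applying the word $w$ to $x$. Put
\[
y_i^s=1-sx_i,\qquad Y_B^s=\max_{i\in B}y_i^s,\qquad D=\max_ix_i-\min_ix_i .
\]
A negative move $i\leftarrow j$ replaces $y_i^s$ by $y_i^s+\beta(y_i^s-y_j^s)$, truncated to $[0,2]$. A camp {\it touches} $s$ if one of its beliefs equals $s$. We use four elementary facts.

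\begin{itemize}
\item[(F1)] A positive move multiplies each $y_i^s$ by at least $1-\alpha$. A negative move on $\{i,j\}$ does not decrease $y_i^s$ if $y_j^s\le y_i^s$, and does not increase it if $y_j^s\ge y_i^s$. From a regular initial state we thus always have $Y_N^s>0$ for each component $N$ of $\Gn$. In particular, the frozen camps are exposed and form a pattern satisfying (S1).
\item[(F2)] Negative moves do not decrease $D$. Positive moves are invertible linear maps fixing the constant vectors. They therefore multiply $D$, and the spread of beliefs within any camp, by at least some $\kappa>0$.
\item[(F3)] {\it Copying.} Take a positive path or tree containing a node $u$, and $\varepsilon>0$. Repeating one-sided moves, in order of distance from $u$, gives a word that changes only the other nodes of the tree and brings their beliefs within $\varepsilon\delta$ of $x_u$. Here $\delta$ is the initial spread on the tree. The word depends neither on $x$ nor on $\beta$.
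\item[(F4)] {\it Levelling.} For each camp $C$, a fixed word of positive moves replaces every belief in $C$ by a convex combination of all beliefs in $C$ with positive weights. Afterwards each $y_i^s$, $i\in C$, is at least a constant multiple of the old $Y_C^s$.
\end{itemize}

Let $\mathcal F_k$ be generated by the first $k$ steps. The conditional Borel--Cantelli lemma and L\'evy's zero--one law \cite{Durrett} give the following, almost surely.
\begin{itemize}
\item[(L1)] If $x(k)$ visits a given Borel set infinitely often, then infinitely many of these visits are followed by any given word.
\item[(L2)] If $\limsup_k\mathbb P(\mathcal E\mid\mathcal F_k)>0$ for a given event $\mathcal E$, then $\mathcal E$ occurs.
\end{itemize}

\subsection*{B. The Freezing Lemma}

\begin{lemma}\label{freeze}
For each $\beta>0$ there is $L(\beta)$ with the following property. Let a camp $C$ touch $s$. Call $i\in C$ a {\em root} if it has an enemy $j\notin C$ with $y_j^s\ge Y_C^s$. If every node of $C$ is joined to a root by a negative path within $C$, possibly of length zero, then a word of length at most $L(\beta)$ freezes $C$ at $s$.
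\end{lemma}
{\it Proof.} Fix $C$ and its set of roots. Consider an auxiliary system on $[0,\infty)^C$ with three kinds of moves: one-sided positive moves, the moves $y_i\mapsto\max\{0,y_i+\beta(y_i-y_j)\}$ on negative edges within $C$, and {\it resets} $y_i\mapsto0$ at roots. We claim that each $y\ne0$ has a neighborhood that a single word maps to $0$.

Suppose a word makes the coordinates in $Z\subseteq C$ vanish on a neighborhood of $y$, and maps $y$ to a vector that is positive on $R=C\setminus Z$. Suppose also that every node of $R$ is joined to a root by a negative path within $R$. Levelling gives this for $Z=\emptyset$. Let $v\in R$ be farthest from the roots in the negative graph on $R$. Removing $v$ from $R$ preserves the path condition. We show how to add $v$ to $Z$ without updating any node of $Z$.

If $v$ is a root, reset it. Otherwise $v$ has an enemy $r\in R$. It suffices to obtain $y_v<y_r$ with all coordinates in $R$ positive, since repeating $v\leftarrow r$ then gives $y_v=0$ on a whole neighborhood. Take a positive path from $v$ to $r$. If it meets $Z$, copy to $v$ from the nearest node of $Z$ on the path. Otherwise choose an inner node $u\in R$ of the path, which exists because $v$ and $r$ are not friends.

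We can make $y_u$ either zero or arbitrarily large. If $u$ is a root, reset it. If not, it has an enemy $u'\in R$, and repeating $u\leftarrow u'$ works provided $y_u\ne y_{u'}$. A tie is broken as follows. If $y$ is constant, first reset a root and let it make one positive move. If the tie remains, take a shortest positive path from $\{u,u'\}$ to a node with a different value, and update its other nodes successively from that end. This changes exactly one of $y_u,y_{u'}$, updates only nodes of $R$, and keeps them positive.

If $y_u=0$, copy from $u$ to $v$ and then make $y_u$ positive by one positive move. If $y_u$ is large, copy from $u$ to $r$. In both cases we obtain $y_v<y_r$. The claim follows by induction.

By homogeneity and compactness, words of some bounded length $\ell$ suffice for all $y$. In the true system, copy from the touching node until $Y_C^s$ is at most $\beta(1+\beta)^{-\ell-1}$ times its initial value $Y$. Along the auxiliary word all coordinates then stay at most $\beta Y/(1+\beta)$. Hence the truncation at $2$ is inactive, and the move of a root against its outside enemy is a reset. \qed

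\subsection*{C. The Trap Lemma}
Let $T$ be a stable pattern. Let $M$ be the maximum of $Y_P^s$ over both $s$ and all sheltered camps $P\subseteq T_s$, with $M=0$ if there are none. A {\it buffer} is a pair $(j,s)$, where $j$ is a free enemy of a sheltered camp in $T_s$. A state is {\it $\eta$-trapped in $T$} if:
\begin{itemize}
\item the exposed camps in $T_s$ are frozen at $s$, for both $s$;
\item $M\le\eta$, and every buffer $(j,s)$ has $y_j^s>0$ and $M\le\eta y_j^s$;
\item for every buffer $(j,s)$ of type (c), $y^s$ is nonincreasing along the positive path from $j$ to $h$.
\end{itemize}
The only other possible buffer in such a ring is $(h,-s)$, which prescribes the same ordering.

\begin{lemma}\label{trap}
There are $\eta\in(0,1/2)$ and $\beta_*\ge1$ such that the following holds for $\beta\ge\beta_*$ and every stable $T$. From any state $\eta$-trapped in $T$, with probability at least $1/2$ the state remains $\frac12$-trapped in $T$ forever and $M\to0$.
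\end{lemma}
{\it Proof.} Let $\tau$ be the first time the state is not $\frac12$-trapped, and consider a move at a time $k<\tau$. Every enemy $j$ of a sheltered camp in $T_s$ has $y_j^s\ge2M$, so $M$ does not increase. By (S2) and (F1), negative moves do not decrease $y_j^s$ for a buffer $(j,s)$. In case (c) they do not increase $y_h^s$ either, because either all outside enemies of $h$ are frozen at $-s$ or $(h,-s)$ is a buffer. Positive moves preserve monotonicity along a path when $\alpha<1/2$. Hence an exit can occur only when $W=M/y_j^s$ exceeds $1/2$ for some buffer.

Since $\beta\ge1$, a node of a sheltered camp in $T_s$ lands on $s$ when it updates against an enemy. Together with copying, this gives a fixed word that halves $M$. Thus, for every $\gamma>0$,
\[
\sum_k\E[M(k)^\gamma;\,k<\tau]=O(\eta^\gamma),
\]
uniformly in $\beta\ge1$. For a buffer $(j,s)$, the move of $j$ against an enemy in $T_s$ raises $y_j^s$ to at least $\min\{2,\beta y_j^s/2\}$. Every other move multiplies $y_j^s$ by at least $1-\alpha$. For $k<\tau$ we obtain
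\[
\E[W(k+1)^\gamma\mid\mathcal F_k]\le\big((1-p)(1-\alpha)^{-\gamma}+(2/\beta)^\gamma\big)W(k)^\gamma+M(k)^\gamma .
\]
Choose $\gamma$ small and then $\beta_*$ large, so that the coefficient is at most $1-p/4$. Summing gives $\sum_k\E[W(k)^\gamma;\,k\le\tau]=O(\eta^\gamma)$. Hence $\mathbb P(\tau<\infty)=O(\eta^\gamma)$, which is at most $1/2$ for small $\eta$. The first display shows that $M\to0$ almost surely on $\{\tau=\infty\}$. \qed

\subsection*{D. The Calm Lemma}
Let $F$ be a pattern consisting of exposed camps. A nonempty set $B\subseteq\V\setminus F_s$ is {\it $s$-closed} if each $i\in B$ either has all its enemies in $B\cup F_s$, or belongs to a sheltered camp contained in $B$. The {\it $F$-gauges} are the function $D$ and the functions $Y_B^s$ for $s$-closed $B$. They include $y_q^s$ for every peaceful node $q$.

\begin{lemma}\label{calm}
There are constants $K_1,K_2,\dots$, independent of $\beta$, with the following property. Call $x$ {\em $F$-calm} if $g(x)>0$ and $g(wx)\le K_\ell\,g(x)$ for every $F$-gauge $g$, every $\ell\ge1$ and every word $w$ of length $\ell$. If initially $F_s$ is frozen at $s$ for both $s$ and all $F$-gauges are positive, then almost surely $x(k)$ is $F$-calm infinitely often.
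\end{lemma}
{\it Proof.} Let $Q$ be the maximum of $\log(Y_P^s/y_q^s)$ over both $s$, sheltered camps $P$ and peaceful $q\in P$, with $Q=0$ if there are none. Below, $c_1,c_2,c_3$ depend neither on $\beta$ nor on the initial state. The terms $O(1)$ may depend on the initial state.

One move lowers $\log D$ and $\log y_q^s$ by at most $c_1$. Moreover,
\begin{equation}\label{drop}
\text{one move lowers the logarithm of any gauge by at most }c_1+Q .
\end{equation}
Indeed, let $Y_B^s$ be attained at $i$. If all enemies of $i$ lie in $B\cup F_s$, use (F1). Otherwise $i$ lies in a sheltered camp $P\subseteq B$, and the new value of $Y_B^s$ is at least $(1-\alpha)y_q^s$ for a peaceful $q\in P$. In particular, the gauges stay positive.

All gauges are at most $2$. The sum of the upward increments of $\log g$ is therefore at most the sum of its downward increments plus $O(1)$. For $g=y_q^s$, this sum over $t$ steps is at most $c_1t+O(1)$. A levelling word has probability bounded below, and a suitable one raises some $\log y_q^s$ by at least $Q$ minus a constant. Hence $\sum_{k<t}\E Q(x(k))\le c_2t+O(1)$. By (\ref{drop}), the expected sum of the upward increments of all the $\log g$ over $t$ steps is at most $c_3t+O(1)$.

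Suppose that at time $k$ some word of length $\ell$ multiplies a gauge by more than $K_\ell$. The upward increments in the next $\ell$ steps then have conditional expected sum at least $p^\ell\log K_\ell$. The expected number of such times $k<t$ is thus at most
\[
\frac{\ell\,\big(c_3(t+\ell)+O(1)\big)}{p^\ell\log K_\ell}.
\]
Take $\log K_\ell=2^{\ell+1}\ell^2c_3p^{-\ell}$ and sum over $\ell$. The expected number of times $k<t$ that are not calm is at most $t/2+O(1)$. So there are infinitely many calm times with probability at least $1/2$. This bound also applies from every later state, and (L2) raises it to one. \qed

\subsection*{E. The Structure of Calm States}
The next lemma is deterministic. The constant $\eta$ is that of Lemma~\ref{trap}.

\begin{lemma}\label{structure}
There is an integer $m$ with the following property. Let $\beta\ge m$ and let $\Lambda$ be a pattern. Let $x$ be a state whose frozen camps are exposed and form a pattern $F$ satisfying (S1). Suppose that:
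\begin{itemize}
\item[(H1)] $x$ is $F$-calm;
\item[(H2)] $y_i^s\le1/m$ for both $s$ and all $i\in\Lambda_s$;
\item[(H3)] no word of length at most $m+L(\beta)$ freezes a new camp;
\item[(H4)] no word of length at most $m$ leads to a state $\eta$-trapped in a stable pattern $T\not\subseteq\Lambda$.
\end{itemize}
Then $\Lambda$ is terminal, its exposed camps are those of $F$, and each free camp can be made to touch either boundary by a word of length at most $m$.
\end{lemma}
{\it Proof.} Suppose there is a counterexample $(\beta_m,x^m)$ for every $m$. To compare orders of magnitude, fix a free ultrafilter on the indices $m$ and identify real sequences that agree on a set in the ultrafilter. This gives an ordered field containing $\mathbb R$ \cite{Goldblatt}. A finite system of inequalities holds in this field exactly when it holds on a set of indices in the ultrafilter. The counterexamples define an infinitely large $\beta$ and a state $x$ over the field, and we may take $F$ and $\Lambda$ independent of $m$. It suffices to prove the conclusion for $x$, using ordinary finite words. Let $\mathcal O$ be the set of states obtained from $x$ by such words.

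Write $u\gtrsim v$ if $u\ge\varepsilon v$ for some real $\varepsilon>0$, and $u\asymp v$ if also $v\gtrsim u$. For $u\ge0$ and $v>0$, write $u\ll v$ if $u\gtrsim v$ fails. A node is {\it interior} if $y_i^s\gtrsim1$ for both $s$. Positive moves keep interior nodes interior and preserve the order of magnitude of $Y_C^s$ for each camp $C$. Two operations are available on a negative edge $\{i,j\}$.

\begin{itemize}
\item[(O1)] If $y_j^s-y_i^s\gtrsim y_i^s$, then $i\leftarrow j$ puts $i$ at $s$.
\item[(O2)] If $0<\mu\lesssim D$ and $y_i^s\gtrsim\mu$ for both $s$, then some word gives $|x_i-x_j|\gtrsim\mu$. A further two-sided move gives $|x_i-x_j|\gtrsim\min\{1,\beta\mu\}$.
\end{itemize}
The first holds because $\beta$ is infinite. For the second, suppose $|x_i-x_j|\ll\mu$. Take a shortest path in $\G$ from $\{i,j\}$ to a node $v$ with $|x_v-x_i|\gtrsim\mu$, and update its other nodes successively, starting next to $v$. Each of them is at distance $\gtrsim\mu$ from both boundaries and is displaced by $\gtrsim\mu$. Exactly one of $i,j$ moves. If the camp of $i$ contains such a node $v$, we can use a positive path within that camp.

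\medskip\noindent{\it Step 1. Every gauge has a constant order of magnitude on $\mathcal O$, and $D\gtrsim1$.}

By (H1), no gauge exceeds its order of magnitude at $x$. Each $y_q^s$ with $q$ peaceful loses a bounded factor per move, so its order is constant. Levelling then shows that $Y_P^s\asymp y_q^s$ in every state of $\mathcal O$, where $P$ is the camp of $q$. By (\ref{drop}), no gauge can lose an order of magnitude.

Suppose $D\ll1$. By symmetry, assume all beliefs exceed $-1/2$. The lowest belief has $y^+\ge D$. After levelling its camp, we can apply (O2) with $\mu\asymp D$ to a negative edge meeting that camp. This raises the order of $D$, a contradiction.

\medskip\noindent{\it Step 2. The camps near the boundaries.}

Let $S_s$ consist of $F_s$ and the sheltered camps $P$ with $Y_P^s\ll1$. From now on, ``free'' and ``cell'' refer to $S$ unless stated otherwise. We prove four properties of every state in $\mathcal O$.

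\smallskip
(A) {\it If $j$ is an enemy of a sheltered camp $P\subseteq S_s$, then $j\notin S_s$ and $y_j^s\gtrsim Y_P^s>0$.}

Let $i\in P$ be an enemy of $j$. Suppose $j$ lies in a sheltered camp $P'\subseteq S_s$, possibly $P$ itself. Level both camps and apply (O2) with $\mu=Y_{P\cup P'}^s$. This raises the order of that gauge, which is impossible. In particular $j\notin P$. If $y_j^s\ll Y_P^s$, then levelling $P$ and applying $i\leftarrow j$ raises the order of $Y_P^s$. This also excludes $j\in F_s$.

\smallskip
(B) {\it Every $s$-cell $N$ has $Y_N^s\gtrsim1$.}

If $N$ is a peaceful node, this follows from Step 1 and the definition of $S$. Otherwise let $B$ consist of $N$ and the sheltered camps in $S_s$ that contain an enemy of $N$. This set is $s$-closed, and (A) gives $\mu:=Y_N^s\asymp Y_B^s>0$. If $\mu\ll1$, apply (O2) to a node attaining $Y_N^s$ and one of its enemies. That enemy lies in $B\cup F_s$, so the order of $Y_B^s$ rises, a contradiction.

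\smallskip
(C) {\it Let a camp $C\not\subseteq S_s$ touch $s$, and let $Y_{C'}^s\gtrsim Y_C^s$ for all camps $C'\not\subseteq S_s$. Then $C$ contains an $s$-cell.}

Otherwise every node of $C$ is joined by a negative path within $C$ to a node with an enemy outside $C\cup S_s$. Level the other camps. Then copy from the touching node until all these enemies have $y^s\ge Y_C^s$. Lemma~\ref{freeze} now contradicts (H3).

\smallskip
(D) {\it Every camp $C\not\subseteq S_s$ has $Y_C^s\gtrsim1$.}

These quantities are positive by (H3). Level all camps, and let $U$ be the union of the camps outside $S_s$ for which $Y_C^s$ has the smallest order. If this order is $\ll1$, then $U$ contains no $s$-cell, by (B). Some $r\in U$ therefore has an enemy outside $U\cup S_s$, and (O1) puts $r$ at $s$. By (C), the camp of $r$ contains an $s$-cell, a contradiction.

\smallskip
It follows from (D) that the comparison hypothesis in (C) always holds, and that levelling makes all nodes of a free camp interior. With (H2), it also gives
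\begin{equation}\label{incl}
\Lambda\subseteq S .
\end{equation}

\noindent{\it Step 3. The free camps.}

We have a third operation.
\begin{itemize}
\item[(O3)] Let $i$ lie in a free camp $C$, and let $j$ be an enemy of $i$ in another camp $C'$ that lies in $S_s$ or touches $s$. Then some word puts $i$ at $-s$ and leaves the rest of $C$ interior. It changes no belief outside $C\cup C'$, and if $C'$ touched $s$, it still does.
\end{itemize}
Indeed, level $C$, copy from the touching node to $j$ if needed until $y_j^s\le y_i^s/2$, and use (O1).

Say that a free camp {\it reaches} $s$ if it touches $s$ in some state of $\mathcal O$. A {\it block} is a component of the graph induced by $\G$ on the free nodes. Every block contains a camp that reaches a boundary. If $S$ is nonempty this follows from (O3), and otherwise from levelling, (O2) with $\mu=1$, and (O1). The latter argument also shows that a free camp containing a negative edge reaches both boundaries.

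By (O3), if a free camp reaches $s$, then the adjacent free camps reach $-s$. So either all camps of a block reach both boundaries, and we call the block {\it mobile}, or each of its camps $C$ reaches exactly one boundary $\sigma_C$. Define $S'$ by adding each camp $C$ of the second kind to $S_{\sigma_C}$. All enemies of such a camp lie in $S'_{-\sigma_C}$, again by (O3). By (C), the camp contains a $\sigma_C$-cell, which must then be a peaceful node. Hence $S'$ is obtained from $S$ by adding sheltered camps, whose enemies satisfy (S2)(a).

\medskip\noindent{\it Step 4. The pattern $S'$ is stable.}

It suffices to prove (S2). Indeed, (S2) forces a component violating (S1) to lie in $F_s$, and $F$ satisfies (S1).

By symmetry, consider an enemy $j\notin S'_-$ of a sheltered camp $P\subseteq S_+$. By (A), its camp $C$ is free. By (O3), $C$ reaches $-1$, so its block is mobile. By (A), $x_j<1$ throughout $\mathcal O$. In view of (O1),
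\begin{equation}\label{order}
\text{no state of $\mathcal O$ has }x_j-x_h\gtrsim1\text{ for an enemy $h$ of $j$.}
\end{equation}
Suppose $j$ has an enemy $h\notin C\cup S_+$. In a state where $C$ touches $1$, level the camp of $h$ and copy from the touching node to $j$. By (D), this contradicts (\ref{order}). Thus all enemies of $j$ outside $C$ lie in $S_+$. If it has none inside $C$, then (S2)(b) holds.

Now let $h\in C$ be an enemy of $j$. We verify (S2)(c). Whenever $y_j^+\gtrsim1$, we can put $j$ at $-1$ using its enemy in $P$. Whenever $x_j=-1$ and $y_h^-\gtrsim1$, we can put $h$ at $1$. Both inequalities persist under positive moves. Level $C$, put $j$ at $-1$ and $h$ at $1$, and call the result the base state. Let $\Pi$ be a shortest positive path from $j$ to $h$.

\begin{itemize}
\item {\it The path $\Pi$ covers $C$.} Otherwise some $u\in C\setminus\Pi$ has a friend $v\in\Pi$. Start from the base state and copy only along $\Pi$ and $\{u,v\}$. If $v\ne h$, copy from $h$ to $u$, put $j$ at $-1$, copy from $j$ to $h$, and copy from $u$ to $j$. If $v=h$, copy from $j$ to $u$, put $h$ at $1$, copy from $h$ to $j$, and copy from $u$ to $h$. In both cases $x_j$ ends near $1$ and $x_h$ near $-1$, contradicting (\ref{order}). Since $\Pi$ is shortest, $C$ has no other positive edges.

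\item {\it The inner nodes of $\Pi$ are peaceful.} Suppose an inner node $u$ has an enemy $u'$. Level $C$ from the base state. All its nodes are then interior, and its spread is $\gtrsim1$ by (F2). Use (O2) with a positive path to get $|x_u-x_{u'}|\gtrsim1$. The move $u\leftarrow u'$ puts $u$ at a boundary. If this is $1$, copy from $u$ to $j$. If it is $-1$, copy from $u$ to $h$. The other end stays interior, so (\ref{order}) fails.

\item {\it The enemies of $h$ other than $j$ lie in $S'_-$.} They lie outside $C$ by the previous item. If one is not in $S'_-$, its camp lies in $S_+$ or reaches $1$. Then (O3) puts $h$ at $-1$ and leaves $j$ interior, contradicting (\ref{order}).

\item {\it We have $\alpha<1/2$.} Let $v$ be the friend of $j$. From the base state, copy from $h$ to $v$, make the two-sided move on $\{j,v\}$, and copy from $v$ to $h$. This makes $x_j-x_h$ as close to $4\alpha-2$ as we wish. So (\ref{order}) excludes $\alpha>1/2$.
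\end{itemize}

\noindent{\it Step 5. Entering a trap.}

Let $T$ be any stable pattern obtained from $S$ by adding sheltered camps, possibly none. For $z\in\mathcal O$, let $T(z)$ consist of $S$ and those added camps that, in the state $z$, touch the boundary assigned to them by $T$. We claim that
\begin{equation}\label{Tz}
T(z)=S=\Lambda\qquad\text{for all }z\in\mathcal O .
\end{equation}
It suffices to treat a pattern $T'=T(z)$ that is maximal under inclusion.

First, $T'$ is stable. It inherits (S1) from $T$. Let $j$ be an enemy of a sheltered camp in $T'_s$, and consider the alternative of (S2) that holds for $T$. In case (a) we have $j\in T'_{-s}$, since otherwise (O3) would enlarge $T'$. In cases (b) and (c), (O3) puts $j$ at $-s$, and in case (c) the move $h\leftarrow j$ then puts $h$ at $s$. These operations remove no camp from $T(z)$. If an enemy of $j$ or $h$ outside their camp were missing from $T'$, another use of (O3) would enlarge $T'$. Thus the same alternative holds for $T'$.

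Next, starting from $z$, level the camps that contain buffers of $T'$. In each ring containing a buffer of type (c), choose one such buffer $(j,s)$ and write the positive path as $j=v_0,v_1,\dots,v_\ell=h$. Put $j$ at $-s$ by (O3). For $r=\ell-1,\dots,1$, copy from $j$ to $v_r$ until $y_{v_r}^s\ge y_{v_{r+1}}^s$. This is possible because $v_{r+1}$ is interior. Now all rings are ordered as required, and every buffer $(j,s)$ has $y_j^s\gtrsim1$.

Finally, copy from the touching node in each camp that $T'$ adds to $S$. With sufficient real accuracy, the resulting state is $\eta$-trapped in $T'$. By (H4) and (\ref{incl}), $S\subseteq T'\subseteq\Lambda\subseteq S$. This proves (\ref{Tz}).

Apply (\ref{Tz}) with $T=S'$. Any camp that $S'$ adds to $S$ belongs to some $T(z)$, so $S'=S=\Lambda$. Hence $\Lambda$ is stable and every block is mobile. Property (C) gives (T1). By mobility, a camp added by any other such $T$ would also belong to some $T(z)$, so (\ref{Tz}) gives (T2). The exposed camps of $S$ are those of $F$ by definition. \qed

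\subsection*{F. Proof of Theorem \ref{main}}
Let $\beta_0=\max\{m,\beta_*\}$ and $\beta>\beta_0$.

(i) Let $\Lambda_s$ be the union of the camps with $Y_C^s\to0$, and let $F$ be the pattern of camps that eventually freeze. By (L1), all camps are levelled at some time after the last freezing. All $F$-gauges are then positive. There are countably many possibilities for this time and for $F$, so Lemma~\ref{calm} and the Markov property show that (H1) holds infinitely often.

Conditions (H2)--(H4) hold at all late times. For (H2) this is the definition of $\Lambda$. For (H3) it follows from (L1), since only finitely many camps can freeze. If (H4) failed infinitely often for some stable $T\not\subseteq\Lambda$, Lemma~\ref{trap} would give $\mathbb P(T\subseteq\Lambda\mid\mathcal F_k)\ge p^m/2$ infinitely often, contradicting (L2).

Lemma~\ref{structure} therefore applies at infinitely many times. So $\Lambda$ is terminal and its exposed camps freeze. By (L1), each free camp touches each boundary infinitely often. By copying and (L1), each of its nodes comes arbitrarily close to each boundary infinitely often.

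(ii) For $i$ in an exposed camp of $S_s$, let $d(i)$ be its distance in $\Gn$ from $\V\setminus S_s$. This is finite by (S1). By (S2), a shortest path meets no sheltered camp of $S_s$. Choose the initial state as follows:
\begin{itemize}
\item $y_i^s$ is close to $4^{-d(i)}$ on the exposed camps of $S_s$;
\item $0<y_i^s<\eta/2$ on the sheltered camps of $S_s$;
\item the free beliefs are close to $0$, and strictly ordered along the rings as the trap requires.
\end{itemize}
The nonconstant states of this kind form a nonempty open set. In order of decreasing $d$, let each node of an exposed camp in $S_s$ update against the next node on its shortest path. Since $\beta\ge1$, it lands on $s$. The state is now $\eta$-trapped in $S$. By Lemma~\ref{trap}, with positive probability it remains $\frac12$-trapped and $S\subseteq\Lambda$.

On this event, negative moves never decrease $Y_N^s$ for an $s$-cell $N$ of $S$. Indeed, an enemy outside $N$ of a node $j\in N$ is either frozen at $s$ or makes $(j,s)$ a buffer. So $Y_N^s$ stays positive, and by (T1) no free camp freezes. By part (i), $\Lambda$ is a stable pattern obtained from $S$ by adding sheltered camps. Then (T2) gives $\Lambda=S$. \qed

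\subsection*{G. Proof of Theorem \ref{np}}
(i) The admissible colorings are exactly the stable patterns without free nodes, and such patterns are terminal. Apply Theorem~\ref{main}.

(ii) Membership in NP is clear. We reduce from hypergraph two-colorability, which is NP-complete \cite{Lovasz}. It asks whether the vertices of a hypergraph with edges of size at least two can be two-colored with no monochromatic edge. We may assume that the hypergraph is connected, since two components can be joined by an edge $\{v,v',z\}$ with a new vertex $z$ without changing the answer.

Create a node $(v,e)$ for each incidence $v\in e$. Join the nodes with the same $v$ by a positive path, and those with the same $e$ by a negative path. The resulting graph is connected and weakly balanced, with degrees at most four and no peaceful node. Its camps correspond to the vertices and its negative components to the edges. Its admissible colorings are thus the proper two-colorings.

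(iii) Without peaceful nodes, (S2) and (T2) are vacuous. By Theorem~\ref{main}, we must decide whether some terminal pattern has a free camp. Take a camp $C$ and two components $N_+,N_-$, possibly equal, of the negative graph induced on $C$. Let $S_s$ be the union of the other camps containing an enemy of $N_s$. Test whether $S_+$ and $S_-$ are disjoint and satisfy (S1). There are at most $n^2$ such tests.

If a terminal pattern has a free camp, the cells given by (T1) pass the test. Conversely, start from a pattern that passes it. While some free camp contains no $s$-cell for some $s$, add that camp to $S_s$. This preserves (S1). It never adds $C$, because $N_s$ remains an $s$-cell. The procedure ends at a terminal pattern in which $C$ is free. \qed

\subsection*{H. Proof of Theorem \ref{weak}}

\noindent{\it Step 1. Almost surely $\limsup_kD(k)>0$.}

In this step, constants depend neither on $\beta$ nor on the parameter $K>2$ chosen below. On each camp, the mean update matrix of the positive moves is stochastic and irreducible. Average the beliefs of the camp with its stationary weights, so that positive moves contribute no drift to this average. Order the averages as $m_1\le\dots\le m_q$. Let $d=m_q-m_1$, and let $R$ be the largest spread within a camp, so that $d\le D\le d+2R$. Put
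\[
\Delta=m_q-\sum_r\lambda_rm_r ,
\]
where the $\lambda_r$ sum to one and are proportional to $\zeta^r$, with $0<\zeta\le1/2$. Then $d/2\le\Delta\le d$. Since the weights decrease, $\Delta$ is a maximum of linear functions of the camp averages. Its increment is therefore at least the increment computed with the current ordering.

Suppose the truncation at $-1$ is inactive. The drift of the camp average now ranked $r$ is then at most $\beta\sum_{r'}a_{rr'}(m_r-m_{r'})+O(\beta R)$. Here $a_{rr'}$ is a positive constant for adjacent camps and zero otherwise. The drift of the top average is at least $-O(\beta R)$. For small $\zeta$, connectivity gives
\begin{equation}\label{drift}
\begin{aligned}
\E[\Delta(k+1)-\Delta(k)\mid\mathcal F_k]
&\ge\beta\sum_{r<r'}(\lambda_ra_{rr'}-\lambda_{r'}a_{r'r})(m_{r'}-m_r)-O(\beta R)\\
&\ge c_1\beta D-c_2\beta R .
\end{aligned}
\end{equation}

We define a {\it trial} from a state with small $D>0$. By symmetry, assume all beliefs exceed $-1/2$. Two nodes in different camps differ by at least $D/2$. Copying thus gives a word of bounded length after which $d$ equals some $d_0\ge D/3$ and $R\le\varepsilon d_0$. Here $\varepsilon$ is a small constant. If the next moves do not form this word, the trial ends. If they do, reset the clock and continue until the first time $\tau$ at which $D\notin[d_0/4,Kd_0]$ or $\lceil8K/(c_1\beta)\rceil$ steps have passed.

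Before $\tau$, the lowest belief falls by at most $\beta Kd_0$ per step. So the truncation at $-1$ is inactive if the initial $D$ is small in terms of $K$. Positive moves do not increase $R$, a fixed word halves it, and a negative move increases it by at most $2\beta Kd_0$. Hence, for some $\rho<1$,
\[
\E[R(k)^2;\,k<\tau]=O\big(d_0^2(\varepsilon^2\rho^k+\beta^2K^2)\big).
\]
The increments of $\Delta$ are $O(R+\beta Kd_0)$. Its martingale part up to $\tau$ therefore has second moment $O(d_0^2(\varepsilon^2+\beta K^3))$, and $\beta\sum_{k<\tau}R(k)$ has mean $O(d_0\beta K^2)$. Take $\varepsilon$ small, and $\beta$ small in terms of $K$. By (\ref{drift}) and the inequalities of Doob and Markov, with probability at least $1/2$,
\[
D(k)\ge\Delta(k)\ge d_0/4+c_1\beta\sum_{l<k}D(l)\qquad\text{for all }k\le\tau .
\]
On this event $D(\tau)>Kd_0$.

By (F2), a trial always multiplies $D$ by at least a constant $c_3\in(0,1)$. We have shown that it multiplies $D$ by at least $K/3$ with conditional probability at least a constant $c_4>0$. Choose $K$ with $c_4\log(K/3)+\log c_3>0$. If $D(k)\to0$, the trajectory eventually consists of successive trials. The strong law for bounded martingale differences, applied to the indicators of success, then gives $\log D\to+\infty$ along the trials. This is a contradiction.

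\medskip\noindent{\it Step 2. Opposed camps can stay opposed.}

Let $C,C'$ be distinct adjacent camps and $M=\max\{Y_C^s,Y_{C'}^{-s}\}$. Each move multiplies $M$ by at most $1+\beta$. If $M\le\beta\le1/2$, a two-sided move on an edge between the camps puts its endpoints at $s$ and $-s$, and copying then halves $M$. This word has a length $\ell$ independent of $\beta$. For small $\beta$ there is thus $\rho<1$ with
\[
\E[M(k+\ell)\mid\mathcal F_k]\le\rho M(k)\qquad\text{whenever }M(k)\le\beta .
\]
By the maximal inequality for supermartingales, $M\to0$ with probability at least $1/2$ from any state with $M\le\beta/2$. The same argument applies to $Y_C^s$ alone. From $Y_C^s\le\beta/2$, with probability at least $1/2$ either $Y_C^s\to0$ or $Y_{C'}^{-s}$ exceeds $1/2$ at some time.

\medskip\noindent{\it Step 3. All camps converge.}

By (L1) and continuity, the closed set $\Omega$ of limit points of $x(k)$ is almost surely invariant under all moves. By Step 1, it contains a nonconstant state. By copying and closedness, it contains a nonconstant state that is constant on each camp. Two adjacent camps $C,C'$ differ in this state. Repeated negative moves between them, followed by copying, show that $\Omega$ contains a state with $M=0$ for a suitable $s$. By Step 2 and (L2), these camps converge to opposite boundaries.

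Now suppose a camp $C'$ converges to $-s$ and an adjacent camp $C$ does not converge to $-s$. The same operations show that $\Omega$ contains a state with $Y_C^s=0$. For each $k_0$, apply Step 2 and (L2) to the event
\[
\{Y_C^s\to0\}\cup\Big\{\sup_{k\ge k_0}Y_{C'}^{-s}(k)>1/2\Big\}.
\]
Taking $k_0$ large shows that $C$ converges to $s$. Since $\G$ is connected, every camp converges to a boundary. \qed

\end{document}
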